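# Online Data Production with Scaling Valuations: A Short Proof by Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) showed that a seller who produces some data in advance, and then expands production greedily as buyers arrive, earns a constant fraction of the optimal offline profit. Their proof combines a long case analysis with Rosenthal's inequality. We replace the case analysis by one application of concavity: the mechanism earns at least a convex combination of the best non-adaptive profit and the sum of the single-buyer profits. We also give a short proof of the required moment inequality, so that Myerson's revenue formula is the only result from the literature that we use. The argument covers the same mechanism, with the same parameter, for every elasticity $\alpha\in(0,1)$. It also improves the guarantee, replacing the unbounded factor $1+\frac1{1-\alpha}$ by one smaller than $e$.

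## 1. Introduction

Training data is costly to collect, free to copy, and subject to diminishing returns (Kaplan et al., 2020). Li et al. (2026) model these features by a market in which a buyer of type $v$ values $x$ units of data at $vx^\alpha$, while the seller pays once for each unit produced. When buyers arrive one at a time, production must begin before total demand is known.

Their main theorem (Theorem 3.4) concerns a two-stage mechanism that builds an initial stock from the priors and enlarges it whenever a single buyer justifies doing so. With $p=1/(1-\alpha)$, the theorem guarantees a $1/((1+p)C_p)$ fraction of the optimal offline profit, where $C_p$ is the best constant in Rosenthal's inequality. The proof distinguishes whether any buyer triggers an expansion, divides the buyers at a threshold, estimates revenue and cost separately, and recombines the pieces. It then quotes Rosenthal's inequality.

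We analyze the mechanism without thresholds or cases. Its initial stock is a $\theta$ fraction of the best non-adaptive stock, for some $\theta\in(0,1)$. In each round, the seller could add a $1-\theta$ fraction of what the current buyer would justify alone. By concavity, this would earn at least the corresponding mixture of the two profits, and the greedy choice earns no less. This observation is the entire analysis of the mechanism.

We then bound the offline profit directly. The resulting guarantee is stronger than the original for every $\alpha$, and it is tight for this mechanism up to an absolute constant. At $\alpha=1/2$, it rises from $1/6$ to $4/9$.

Finally, we point out that the two bilateral-trade guarantees of Li et al. follow in a few lines from known pricing rules.

### 1.1. Related Work

**Online data markets.** The model, the mechanism, and the plan of comparing both profits with the two sides of Rosenthal's inequality are due to Li et al. (2026). Theirs is the only earlier proof of the theorem that we know. Their Appendix B.5 reaches a form of our Lemma 3.2 with the smaller weight $\delta$ in place of $1-(1-\delta)^p$. Our main contribution is the concavity proof of that lemma.

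**Moments of independent sums.** The statement of Lemma 3.3 is known. The inequality goes back to Rosenthal (1970), and its best constant for non-negative summands is due to Ibragimov & Sharakhmetov (2001); see also Schechtman (2007). Our argument for $p\le2$ is the standard one. For $p>2$, we borrow the idea of Poisson comparison from Utev (1985), and that of differentiating a moment along a path of distributions from Pinelis (2015); see also Chen et al. (2027). Those works treat centered summands. For non-negative summands, one explicit path suffices.

**Markup pricing and bilateral trade.** The offers and ratios in Section 4 are those of Bergemann et al. (2023; 2025). Bounding a proposer's optimal utility by an explicit offer is also the starting point of Deng et al. (2022).

## 2. The Offline Benchmark

There are $n$ buyers with independent private types $v_i\sim F_i$. Buyer $i$ values $x_i\ge0$ units of data at $v_ix_i^\alpha$, where $\alpha\in(0,1)$. Producing $D$ units costs $cD$, with $c>0$, and permits any allocation satisfying $x_i\le D$ for all $i$.

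Let $\phi_i^{\mathrm{ir}}$ be the ironed virtual value of buyer $i$, and write

$$p=\frac1{1-\alpha},\qquad r_i=\max\{\phi_i^{\mathrm{ir}}(v_i),0\},$$

$$S=\sum_{i=1}^n r_i,\qquad M=\mathbb E[S],\qquad A=\sum_{i=1}^n\mathbb E[r_i^p].$$

As in Li et al., $M$ is finite and the priors satisfy the usual tail conditions for the virtual-surplus formula.

**Incentive compatibility and revenue.** Valuations are linear in $y_i=x_i^\alpha$, so the following result of Myerson (1981) applies. In a Bayesian incentive compatible and individually rational mechanism, buyer $i$ pays at most $\mathbb E[\phi_i^{\mathrm{ir}}(v_i)y_i]$ in expectation. Suppose that, for fixed $v_{-i}$, the quantity $y_i$ is a non-decreasing function of $\phi_i^{\mathrm{ir}}(v_i)$. Then the payment

$$v_iy_i(v)-\int_0^{v_i}y_i(t,v_{-i})\,dt \tag{1}$$

is truthful, is individually rational, and attains this bound.

**Optimal offline profit.** For $r\ge0$, the concave function $x\mapsto rx^\alpha-cx$ on $[0,\infty)$ has maximizer and maximum

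$$x^*(r)=\left(\frac{\alpha r}{c}\right)^p,\qquad W(r)=\kappa r^p,\qquad\text{where }\kappa=(1-\alpha)\left(\frac\alpha c\right)^{p-1}.$$

At production level $D$, virtual surplus minus cost is at most $SD^\alpha-cD\le W(S)$. The monotone rule that gives $x^*(S)$ to every buyer with $r_i>0$ attains this bound. The optimal offline profit is therefore

$$\mathrm{OFFL}=\kappa\,\mathbb E[S^p]. \tag{2}$$

## 3. Online Data Production

### 3.1. Model and Preliminaries

Buyers now arrive in the order $1,\dots,n$. Each must be served on arrival, and production cannot be undone.

**Two-stage mechanism (Li et al., 2026).** Fix $\delta\in(0,1)$.

1. **Initial stock.** Produce $D_0=x^*((1-\delta)M)$.
2. **Greedy expansion.** When buyer $i$ arrives, raise the stock to $D_i=\max\{D_{i-1},x^*(r_i)\}$. Allocate $D_i$ if $r_i>0$ and nothing otherwise, and charge (1).

Each allocation is a non-decreasing function of the buyer's ironed virtual value. Hence the mechanism is truthful and individually rational, with expected profit

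$$\mathrm{ALG}=\mathbb E\Big[\sum_{i=1}^n r_iD_i^\alpha-cD_n\Big]. \tag{3}$$

**Constants.** The original guarantee is stated in terms of $C_p$, the least constant such that $\mathbb E[S^p]\le C_p\max\{M^p,A\}$ for all finite families of independent non-negative variables $r_i$. We assume nothing about its value, not even that it is finite. We work instead with the explicit constant

$$K_p=\begin{cases}1,&1<p\le2,\\ \mathbb E[Z_1^p],&p>2,\end{cases}$$

where $Z_\lambda$ denotes a Poisson variable with mean $\lambda$.

### 3.2. Constant-Factor Approximation

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $\delta=\frac{1-\alpha}{2-\alpha}=\frac1{p+1}$. On every instance, the two-stage mechanism satisfies*

$$\mathrm{ALG}\ \ge\ \frac{\mathrm{OFFL}}{(1+1/p)^p\,K_p}\ \ge\ \frac{\mathrm{OFFL}}{(1+p)\,C_p}.$$

The outer inequality is Theorem 3.4 of Li et al. The key step is the next lemma, in which $W(M)$ is the best non-adaptive profit and $\mathbb E[W(r_i)]$ is the optimal profit from buyer $i$ alone.

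**Lemma 3.2** (Mixture bound)**.** *For any $\delta\in(0,1)$, with $\theta=(1-\delta)^p$,*

$$\mathrm{ALG}\ \ge\ \theta\,W(M)+(1-\theta)\sum_{i=1}^n\mathbb E[W(r_i)].$$

The original inequality already follows from this lemma and the definition of $C_p$. The second lemma takes the place of the appeal to Rosenthal's theorem and supplies the explicit constant.

**Lemma 3.3** (Moment bound)**.** *For independent non-negative $r_1,\dots,r_n$ and any $p>1$,*

$$\mathbb E[S^p]\le K_p\,(M^p+A).$$

Complete proofs of all three statements appear in Appendix A.

**Tightness.** Since $(1+1/p)^p<e$, the mechanism always earns at least $\mathrm{OFFL}/(eK_p)$. An example in Appendix A.4 shows that it cannot guarantee more than $2\,\mathrm{OFFL}/K_p$. Its worst-case ratio is thus determined within a factor of $2e$, uniformly in $\alpha$.

## 4. Gain-from-Trade in Bilateral Data Trading

Li et al. also consider one buyer and one seller, whose value $v>0$ and unit cost $c>0$ are private and independent. The first-best gain-from-trade is

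$$\mathrm{FB}=\mathbb E\Big[\max_{x\ge0}\,(vx^\alpha-cx)\Big].$$

In the seller-proposing and buyer-proposing mechanisms, the proposer maximizes virtual surplus. Equivalently, the proposer runs the truthful, individually rational mechanism that maximizes her own expected utility. Let $\mathrm{SellerP}$ and $\mathrm{BuyerP}$ denote the resulting gains-from-trade.

**Proposition 4.1** (Li et al., 2026, Theorems 4.1 and 4.2)**.** *For all priors,*

$$\mathrm{SellerP}\ge\alpha^{p}\,\mathrm{FB},\qquad \mathrm{BuyerP}\ge\alpha^{p-1}\,\mathrm{FB}\ge \mathrm{FB}/e.$$

The original proofs reduce to regular distributions and apply Hardy's inequality. Appendix B records how the offers of Bergemann et al. (2023; 2025) make both steps unnecessary.

## 5. Discussion and Future Work

**Scope and limitations.** The proof of Lemma 3.2 compares profits round by round, so the arrival order is irrelevant. It also applies to any non-decreasing concave function in place of $x^\alpha$, provided the maximizers exist and the initial stock is $\theta x^*(M)$. The comparison with the offline optimum does use the power law.

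**Future directions.** We have not determined the best ratio achievable by an arbitrary online mechanism. Another question is which concave valuations admit an analogue of Lemma 3.3.

# Appendix

## A. Missing Proofs in Section 3

### A.1. Proof of Theorem 3.1

*Proof.* Here $\theta=(1-\delta)^p=(1+1/p)^{-p}$. Bernoulli's inequality gives both $1/\theta\ge2$ and $\theta\ge1-p\delta=1/(1+p)$. In particular $1-\theta\ge\theta$, so Lemma 3.2, Lemma 3.3 and (2) yield

$$\mathrm{ALG}\ \ge\ \theta\kappa\,(M^p+A)\ \ge\ \frac{\theta}{K_p}\,\mathrm{OFFL}.$$

For the second inequality, it remains to check that $K_p\le C_p$. A single constant variable shows that $C_p\ge1$. For $n$ independent $\mathrm{Bernoulli}(1/n)$ variables, $M=A=1$ and $S$ converges in distribution to $Z_1$. Fatou's lemma then gives $C_p\ge\mathbb E[Z_1^p]$. $\square$

### A.2. Proof of Lemma 3.2

*Proof.* Put $N=x^*(M)$ and $g_i=x^*(r_i)$, so that $D_{i-1}\ge D_0=\theta N$.

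The function $D\mapsto r_iD^\alpha-cD$ is concave with its peak at $g_i$. Hence $D_i=\max\{D_{i-1},g_i\}$ maximizes it over $D\ge D_{i-1}$. Comparing with the feasible choice $D_{i-1}+(1-\theta)g_i$ gives

$$
\begin{aligned}
r_iD_i^\alpha-c(D_i-D_{i-1})
&\ge r_i\big(D_{i-1}+(1-\theta)g_i\big)^\alpha-c(1-\theta)g_i\\
&\ge r_i\big(\theta N+(1-\theta)g_i\big)^\alpha-c(1-\theta)g_i\\
&\ge \theta\,r_iN^\alpha+(1-\theta)\,W(r_i),
\end{aligned}
$$

where the last step is the concavity of $x^\alpha$.

Sum over $i$, subtract $cD_0=\theta cN$, and take expectations. By (3),

$$\mathrm{ALG}\ \ge\ \theta\,(MN^\alpha-cN)+(1-\theta)\sum_{i=1}^n\mathbb E[W(r_i)].$$

Since $MN^\alpha-cN=W(M)$, this is the claim. $\square$

### A.3. Proof of Lemma 3.3

*Proof.* **The range $p\le2$.** The function $s^{p-1}$ is subadditive and concave. By independence and Jensen's inequality,

$$\mathbb E[S^p]=\sum_i\mathbb E[r_iS^{p-1}]\le\sum_i\Big(\mathbb E[r_i^p]+\mathbb E[r_i]\,\mathbb E[(S-r_i)^{p-1}]\Big)\le A+M^p.$$

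**The range $p>2$.** The claim is trivial if $\max\{M^p,A\}$ is zero or infinite. By scaling, it therefore suffices to show that $M\le1$ and $A\le1$ imply $\mathbb E[S^p]\le\mathbb E[Z_1^p]$.

For $y\ge0$, define the non-decreasing functions

$$h_i(y)=\mathbb E[(y+r_i)^p]-y^p,\qquad h(y)=(y+1)^p-y^p.$$

For $u>0$, convexity of $s^{p-1}$, with weights $\frac y{y+u}$ and $\frac u{y+u}$ at the points $1$ and $r_i$, gives

$$(y+ur_i)^{p-1}\le(y+u)^{p-2}\,(y+ur_i^{p-1}).$$

Consequently,

$$
\begin{aligned}
\sum_ih_i(y)&=p\int_0^1\sum_i\mathbb E\big[r_i(y+ur_i)^{p-1}\big]\,du\\
&\le p\int_0^1(y+u)^{p-2}(yM+uA)\,du\ \le\ h(y).
\end{aligned}\tag{4}
$$

Now interpolate between $Z_1$ and $S$. For $t\in[0,1]$, let

$$Y_t=Z_{1-t}+\sum_i\xi_ir_i,\qquad \xi_i\sim\mathrm{Bernoulli}(t),$$

with all variables independent. Differentiating the Bernoulli and Poisson probabilities gives the rules

$$\tfrac{d}{dt}\mathbb E[f(\xi_i)]=f(1)-f(0),\qquad \tfrac{d}{d\lambda}\mathbb E[f(Z_\lambda)]=\mathbb E[f(Z_\lambda+1)-f(Z_\lambda)].$$

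The second holds for any $f$ of polynomial growth, which covers our case because $\mathbb E[(k+S)^p]=O((k+1)^p)$. By the product rule, the monotonicity of $h_i$, and (4),

$$\frac d{dt}\mathbb E[Y_t^p]=\mathbb E\Big[\sum_ih_i(Y_t-\xi_ir_i)-h(Y_t)\Big]\le\mathbb E\Big[\sum_ih_i(Y_t)-h(Y_t)\Big]\le0.$$

Thus $\mathbb E[S^p]=\mathbb E[Y_1^p]\le\mathbb E[Y_0^p]=\mathbb E[Z_1^p]$. $\square$

### A.4. Tightness Example

This example is not needed for Theorem 3.1. It adjusts the instance in Appendix B.6 of Li et al.

Let $\lambda=1+1/p$ and $n\ge2$. Give each buyer the truncated equal-revenue distribution with revenue curve $\min\{q,\lambda/n\}$, so that $r_i\sim\mathrm{Bernoulli}(\lambda/n)$.

For $\delta=1/(p+1)$ we have $(1-\delta)M=1$. The mechanism therefore produces $D_0=x^*(1)$ and never expands. Since $cD_0=\alpha D_0^\alpha$ and $\lambda-\alpha=2(1-\alpha)$,

$$\mathrm{ALG}=(\lambda-\alpha)D_0^\alpha=2\kappa.$$

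By (2) and Fatou's lemma, $\liminf_{n\to\infty}\mathrm{OFFL}\ge\kappa\,\mathbb E[Z_\lambda^p]\ge\kappa K_p$. The worst-case ratio is thus at most $2/K_p$.

## B. Missing Proofs in Section 4

### B.1. Proof of Proposition 4.1

*Proof.* Fix $v$ and $c$. The efficient quantity is $\bar x=(\alpha v/c)^p$, and its surplus is

$$w=(1-\alpha)v\bar x^\alpha=(1/\alpha-1)c\bar x.$$

Consider the following two offers.

- **Seller's offer.** The seller posts the unit price $c/\alpha$. The buyer purchases $\alpha^p\bar x$, and the seller earns $(1/\alpha-1)c\,\alpha^p\bar x=\alpha^pw$.
- **Buyer's offer.** The buyer offers to pay $\alpha vx^\alpha$ for any quantity $x$. The seller supplies $\alpha^p\bar x$, and the buyer keeps $(1-\alpha)v(\alpha^p\bar x)^\alpha=\alpha^{p-1}w$.

An optimal proposer does at least as well in expectation, and the responder's expected utility is non-negative. Since $\mathrm{FB}=\mathbb E[w]$, both bounds follow. Finally, $\alpha^{p-1}=\big(1+\frac1{p-1}\big)^{-(p-1)}\ge1/e$. $\square$
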